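# The Cost of Fixing the Knots in Multivariate Lévy Adaptive B-Spline Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate Lévy adaptive B-spline regression (MLABS) writes a function as a sum of $J$ tensor-product B-splines, each with its own knots and at most $K$ active predictors. Its authors suggest trading the free knots for a fixed dictionary and a sparsity prior. We determine how many terms this trade costs when the dictionary is chosen optimally. Let $L=1+\log(1/\varepsilon)/\log 2\kappa$. To reproduce every $J$-term MLABS function with relative $L^2$ error $\varepsilon$, the best redundant dictionary with stability constant $\kappa\ge2$ needs a number of terms of exact order $J(\log 2J)^{K-1}\log 2L$. For the best basis with condition number at most $\kappa$, the order is $J(\log 2J)^{K-1}L^K$. The constants depend only on $K$ and the largest spline degree. Thus the factor $(\log 2J)^{K-1}$, which is absent for additive models, survives any amount of redundancy and any finite stability constant. As an application, we find the exact order of the ideal denoising risk of the best orthonormal basis for the MLABS class.

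## 1 Introduction

Consider the estimation of a regression function $f:[0,1]^p\to\mathbb R$ from noisy observations. A sparse expansion of $f$ can be sought in two ways. One may learn the basis functions from the data, or fix a large family in advance and select from it.

The MLABS model of Park, Lee and Oh (2021) takes the first route. Every term is a product of B-splines with freely placed knots, and the posterior is explored by reversible-jump sampling. In their discussion, the authors propose the second route as a way to reduce computation. This raises a question: **how many terms from a fixed dictionary are needed to do the work of $J$ terms with free knots?** Three lines of earlier work bear on it.

**Free-knot splines and wavelets.** In one variable, free-knot splines and wavelets have the same approximation rates over a range of smoothness (Petrushev, 1988; DeVore, Jawerth and Popov, 1992; see DeVore, 1998). Fixing the knots therefore costs little. Nitsche (2006) describes the approximation spaces of tensor-product wavelets. That theory concerns a prescribed grid, whereas MLABS terms may overlap and nearly cancel at arbitrary positions.

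**Lower bounds for arbitrary bases.** Kashin (1985) and Donoho (1993) obtain lower bounds for all orthonormal bases by embedding hypercubes in a function class. Dahlke, Novak and Sickel (2006, 2007) optimize over Riesz bases and frames with bounded stability constants, a formulation that we adapt. The closest result is due to Kashin (2001, 2002): in any orthonormal basis of $L^2[0,1]$, the worst $N$-term error for indicators of intervals decays at most exponentially in $N$. This corresponds to one term, one predictor and condition number one in our problem. Kashin, Malykhin and Ryutin (2018) study indicators of boxes under approximation from a fixed subspace.

**Lévy expansions.** Aziznejad and Fageot (2020) analyze the compressibility of univariate compound Poisson processes in the Haar basis. Oh, Park and Lee (2026) prove posterior contraction for the univariate predecessor of MLABS. The approximation bounds of Park, Lee and Oh (2021) use quasi-uniform knots, so they do not measure what free knots contribute.

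We make three contributions. First, we find the exact order of the cost for stable redundant dictionaries, jointly in the number of terms, the accuracy and the stability constant. Second, we do the same for Riesz bases. This extends Kashin's bound to every interaction order, number of terms and condition number. Third, we deduce a risk bound for coordinatewise shrinkage in an arbitrary orthonormal basis. The main new tool is a construction in which $J$ boxes cancel and leave order $J(\log 2J)^{K-1}$ boxes that a stable dictionary must approximate separately.

Section 2 formulates the problem, and Section 3 constructs the optimal systems. Section 4 states the results, and Section 5 discusses their scope. The proofs are in Appendix A.

## 2 Background

### 2.1 The MLABS function class

Let $B_d(\cdot;\boldsymbol\xi)$ be the B-spline of degree $d$ with knots $\xi_1<\cdots<\xi_{d+2}$, in the usual normalization, so that $0\le B_d\le1$. Fix $1\le K\le p$ and a finite nonempty set $S$ of degrees, and put $k=\max S$. The class $\mathcal F(J,K,S)$ consists of the functions

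$$
g(\mathbf x)=\beta_0+\sum_{j=1}^J\beta_j\prod_{\nu\in u_j}B_{d_{j\nu}}(x_\nu;\boldsymbol\xi_{j\nu}),\qquad \mathbf x\in[0,1]^p,
$$

where $u_j\subseteq\{1,\dots,p\}$, $1\le|u_j|\le K$ and $d_{j\nu}\in S$. The knots of each predictor range over an open interval containing $[0,1]$. This is the class in Section 5 of Park, Lee and Oh (2021), with $K=K_{\max}$. As there, knots may be arbitrarily close and coefficients arbitrarily large.

Throughout, $\|\cdot\|$ is the Lebesgue $L^2$ norm or the associated operator norm, and $\|\mathbf c\|_0$ counts nonzero entries. Logarithms have base 2. Constants denoted by $C$, or implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $K$ and $k$.

### 2.2 Stable dictionaries and bases

A *dictionary* is a countable family $\Phi=(\phi_i)$ in a Hilbert space such that

$$
\|\Phi\mathbf c\|\le\|\mathbf c\|_2,\qquad\text{where }\Phi\mathbf c=\sum_ic_i\phi_i. \tag{1}
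$$

Equivalently, $\sum_i\langle f,\phi_i\rangle^2\le\|f\|^2$ for all $f$. The elements may be linearly dependent and may have different norms.

A *$\kappa$-basis* is a dictionary with dense span that also satisfies $\|\mathbf c\|_2\le\kappa\|\Phi\mathbf c\|$. Up to a common scalar, it is a Riesz basis with condition number at most $\kappa$. The 1-bases are the orthonormal bases.

**Definition 1 (Cost of fixing the knots).** Let $N_{\rm dic}(J,\varepsilon,\kappa)$ be the least $N$ for which there is a dictionary $\Phi$ in $L^2([0,1]^p)$ such that every $g\in\mathcal F(J,K,S)$ admits coefficients $\mathbf c$ with

$$
\|\mathbf c\|_0\le N,\qquad \|g-\Phi\mathbf c\|\le\varepsilon\|g\|,\qquad \|\mathbf c\|_2\le\kappa\|g\|. \tag{2}
$$

Let $N_{\rm bas}(J,\varepsilon,\kappa)$ be the least $N$ for which some $\kappa$-basis achieves the first two inequalities for every such $g$.

Some stability condition is necessary. Any countable family can be rescaled termwise to satisfy (1), so without the last inequality in (2), one element of a dense family would suffice. The conditions also have a Bayesian reading. Under independent standard normal coefficients, (1) bounds the prior variance of every unit linear functional. The last inequality in (2) bounds the Gaussian penalty paid to represent $g$.

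## 3 Proposed Dictionaries

For an interval $I$, let $\mathcal P(I)$ be the polynomials of degree at most $k$ on $I$, extended by zero. Fix an integer $b\ge2$. A $b$-adic interval of generation $j\ge0$ has the form $I=[ib^{-j},(i+1)b^{-j})\subseteq[0,1)$. Let $W_I$ be the orthogonal complement of $\mathcal P(I)$ in the sum of the spaces $\mathcal P(I')$ over the $b$ children $I'$ of $I$. Then

$$
L^2[0,1]=\mathcal P([0,1])\oplus\bigoplus_IW_I. \tag{3}
$$

In the first summand we use the orthonormal Legendre polynomials. For $b=2$, we choose an orthonormal basis of $W_{[0,1)}$, which leads to the multiwavelets of Alpert (1993). For $b>2$, we use the basis

$$
w_{i,a}(x)=(x-i/b)_+^a-\pi_{i,a}(x),\qquad 1\le i<b,\quad 0\le a\le k. \tag{4}
$$

Here $(x-t)_+^0=\mathbf 1\{x\ge t\}$, and $\pi_{i,a}$ is the projection of the truncated power onto $\mathcal P([0,1])$. We carry the chosen basis to every $W_I$ by translation and norm-preserving dilation. A larger $b$ gives fewer generations between two scales, at the price of worse conditioning.

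Now take $b=b_\ell=2^{2^\ell}$ with $\ell\ge0$. Form all products of at most $K$ nonconstant univariate basis functions in distinct predictors, including the empty product. We call these the *product elements*. Add an orthonormal basis of their orthogonal complement, and divide the whole family by its upper Riesz bound. The resulting basis of $L^2([0,1]^p)$ is denoted by $\Phi_\ell$.

Our redundant dictionaries combine these bases:

$$
\Psi_\ell=\bigsqcup_{j\ge0}2^{-(j+1)/2}\,\Phi_{\ell+j}.
$$

The squared weights sum to one, so (1) follows from the Cauchy–Schwarz inequality.

## 4 Theoretical Results

Write

$$
D_J=J(\log 2J)^{K-1},\qquad L=1+\frac{\log(1/\varepsilon)}{\log2\kappa}.
$$

The lower bounds below allow the dictionary to depend on $J$ and $\varepsilon$. The systems attaining the upper bounds depend on neither.

### 4.1 Redundant dictionaries

**Theorem 1 (Cost of a stable dictionary).** *For all $J\ge1$, $0<\varepsilon\le1/2$ and $\kappa\ge2$,*

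$$
N_{\rm dic}(J,\varepsilon,\kappa)\asymp J(\log2J)^{K-1}\,\log 2L.
$$

*The upper bound is attained by $\Psi_\ell$, with $\ell$ depending only on $\kappa$, $K$ and $k$.*

At fixed accuracy, an additive model can therefore be reproduced with $O(J)$ fixed terms. This fails as soon as interactions are allowed, even for $\varepsilon=1/2$, and however rapidly $\kappa$ grows with $J$.

The reason is cancellation. The difference of two rectangle indicators with nearby upper corners consists of a thin horizontal strip and a thin vertical strip. If the corners are placed at random, a stable dictionary is unlikely to contain an element that resembles both strips. Lemma 8 arranges such cancellations at many scales at once and obtains order $D_J$ separate boxes from $J$ terms. Lemma 5 gives the converse decomposition into $O(D_J)$ pieces.

### 4.2 Bases

**Theorem 2 (Cost of a basis).** *For all $J\ge1$, $0<\varepsilon\le1/2$ and $\kappa\ge1$,*

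$$
N_{\rm bas}(J,\varepsilon,\kappa)\asymp J(\log2J)^{K-1}\,L^K.
$$

*The upper bound is attained by $\Phi_\ell$, with $\ell$ depending only on $\kappa$, $K$ and $k$.*

For $\kappa=1$ the cost is of order $J(\log2J)^{K-1}\log^K(1/\varepsilon)$. Tensor-product Alpert wavelets are thus optimal, up to constants, among all orthonormal bases. At fixed $\kappa\ge2$, redundancy reduces the dependence on small $\varepsilon$ from $\log^K(1/\varepsilon)$ to $\log\log(1/\varepsilon)$. A basis removes that dependence exactly when its condition number may grow as a power of $1/\varepsilon$.

### 4.3 Coordinatewise shrinkage

Consider the white noise model with signal $g$ and noise level $n^{-1/2}$. In an orthonormal basis $\Phi$, one observes independent $Y_i\sim N(\langle g,\phi_i\rangle,1/n)$. The ideal risk of Donoho and Johnstone (1994) is $\mathcal R_{1/n}(g;\Phi)$, where

$$
\mathcal R_\lambda(g;\Phi)=\sum_i\min\{\langle g,\phi_i\rangle^2,\lambda\}.
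$$

Call an estimator *coordinatewise* if its $i$th coefficient is a function of $Y_i$ alone. Examples are thresholding at deterministic levels and posterior means under independent spike-and-slab priors.

**Corollary 3 (Ideal risk of the best basis).** *For $n\ge2D_J$,*

$$
\inf_{\Phi\ \mathrm{orthonormal}}\ \sup_{g\in\mathcal F(J,K,S),\ \|g\|\le1}\mathcal R_{1/n}(g;\Phi)\asymp\frac{D_J}{n}\Big(\log\frac n{D_J}\Big)^K.
$$

*Every coordinatewise estimator, in every orthonormal basis, has maximal squared-error risk of at least this order on the same set.*

**Remark.** Lemma 10 and the proof of the corollary give the lower bound $(\log n)^K/n$ already for the signals $\beta\prod_{\nu\le K}\mathbf 1\{x_\nu<t_\nu\}$ with $|\beta|\le1$. This family has an $n^{-1/2}$-net of polynomial size, and least squares over that net has risk $O(\log n/n)$. For $K\ge2$, fitting the knots thus beats every coordinatewise estimator on a single bounded term.

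## 5 Discussion

Replacing free knots by a fixed stable system has a logarithmic cost that does not depend on the number of predictors. The cost has two factors. One comes from resolving a single knot, and redundancy or weaker conditioning reduces it. The other, $(\log2J)^{K-1}$, comes from cancellation between overlapping terms, and neither device affects it.

These are worst-case results in Lebesgue $L^2$. The functions in Lemma 8 have tightly clustered knots and large cancelling coefficients, so typical draws from the MLABS prior may be cheaper. We make no claim about posterior contraction or computing time. The lower bounds cover stable dictionaries of individual B-splines. The product elements in our upper bounds are more general piecewise polynomials with a bounded number of pieces, and we do not determine whether individual B-splines can match them.

## Appendix A. Proofs of the Theoretical Results

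### A.1 Lemmas for the upper bounds

**Lemma 4 (Conditioning and nesting).** *There is $\gamma=\gamma(K,k)\ge1$ such that $\Phi_\ell$ is a $\kappa_\ell$-basis, where $\kappa_0=1$ and $\kappa_\ell=b_\ell^\gamma$ for $\ell\ge1$. Each product element of $\Phi_\ell$ is a combination of at most $C$ product elements of $\Phi_{\ell+1}$.*

*Proof.* The basis $\Phi_0$ is orthonormal. For $b>2$, let $f=\sum c_{i,a}w_{i,a}$. Since $\|w_{i,a}\|\le1$, we have $\|f\|\le\sqrt{(k+1)b}\,\|\mathbf c\|_2$. The number $a!\,c_{i,a}$ is the jump of $f^{(a)}$ at $i/b$. Equivalence of norms on polynomials, rescaled to intervals of length $1/b$, therefore gives $\|\mathbf c\|_2\lesssim b^{k+1/2}\|f\|$.

These bounds pass to the orthogonal sum (3). Riesz bounds multiply under tensor products, and product elements with different sets of active predictors are orthogonal. The condition number is thus at most $(Cb^{k+1})^K\le b^\gamma$.

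For nesting, let $b=b_\ell$, so that $b_{\ell+1}=b^2$. The Legendre polynomials are common to both univariate bases. Consider a basis function of $W_I$, with $I$ of generation $j$. Let $I^*\supseteq I$ be the $b^2$-adic interval of generation $\lfloor j/2\rfloor$. The function is polynomial on the $b^2$ children of $I^*$ and orthogonal to $\mathcal P(I^*)$, so it belongs to the base-$b^2$ space $W_{I^*}$. It has at most three breakpoints. By the jump formula, it has at most $3(k+1)$ nonzero coefficients there. Taking products proves the claim. ∎

A *patch* is a constant multiple of a product of at most $K$ factors in distinct predictors, each factor belonging to $\mathcal P(I)$ for some interval $I$. The next proof combines the range-tree recursion of Bentley (1980) with a polynomial version of unbalanced Haar wavelets (Girardi and Sweldens, 1997).

**Lemma 5 (Decomposition into patches).** *Every $g\in\mathcal F(J,K,S)$ is a sum of $R\lesssim D_J$ patches $g_r$ with $\sum_r\|g_r\|^2=\|g\|^2$.*

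*Proof.* We first treat a linear combination $g$ of $M\ge1$ products of truncated powers $(x_\nu-t)_+^a$ in $d\le K$ variables, where $t\in[0,1)$ and $a\le k$. We show by induction on $d$ that $CM(\log2M)^{d-1}$ patches suffice. For $d=1$, cut $[0,1]$ at the knots.

For $d>1$, the knots of the first variable cut $[0,1]$ into at most $M+1$ intervals. Make these, in order, the leaves of a binary tree of depth at most $\log 2M$, and identify each node with the union of its leaves. For every internal node $I$ with children $I'$ and $I''$, choose an orthonormal basis of $(\mathcal P(I')\oplus\mathcal P(I''))\ominus\mathcal P(I)$. Together with the Legendre polynomials, these functions $\psi$ form an orthonormal basis of the piecewise polynomials on the leaves. Hence

$$
g=\sum_\psi\psi(x_1)\,g_\psi(x_2,\dots,x_d),\qquad\|g\|^2=\sum_\psi\|g_\psi\|^2.
$$

Each $g_\psi$ is a combination of $M_\psi\le M$ products of truncated powers. If $\psi$ belongs to node $I$, a term contributes to $g_\psi$ only if its knot in $x_1$ is interior to $I$. At each depth, this happens for at most one node. Thus

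$$
\sum_\psi M_\psi\le(k+1)M(1+\log2M).
$$

Apply the induction hypothesis to each nonzero $g_\psi$, and split $\psi$ into its at most two polynomial pieces. This preserves the sum of squared norms and completes the induction.

Now let $g\in\mathcal F(J,K,S)$. Write each B-spline factor as its mean plus a centered function, and expand. This gives the orthogonal ANOVA decomposition $g=\sum_{|u|\le K}g_u$. For $u\ne\varnothing$, the component $g_u$ is a sum of $J_u\le J$ products of centered B-splines, and $\sum_uJ_u\le2^KJ$. On $[0,1]$, a centered B-spline is a combination of at most $C$ truncated powers of the above form. Apply the first part to each nonzero $g_u$ with $u\ne\varnothing$. The constant $g_\varnothing$ is one more patch. ∎

**Lemma 6 (Approximation in $\Phi_\ell$).** *Let $0<\varepsilon<1$. Every $g\in\mathcal F(J,K,S)$ is within $\varepsilon\|g\|$ of a combination of at most*

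$$
CD_J\Big(1+\frac{\log(1/\varepsilon)}{\log b_\ell}\Big)^K
$$

*product elements of $\Phi_\ell$.*

*Proof.* Write $b=b_\ell$. Let $f\in\mathcal P(A)$ have norm one, where $b^{-j_0-1}<|A|\le b^{-j_0}$. In (3), let $f_j$ be its component in generation $j\ge0$, and let $f_{-1}$ be its polynomial component.

The component in $W_I$ vanishes unless an endpoint of $A$ is interior to $I$. In that case it has at most four breakpoints inside $I$. So each $f_j$ has at most $C$ nonzero coefficients.

Since $\|f\|_\infty\lesssim|A|^{-1/2}$ and at most two intervals contribute, $\|f_j\|\lesssim(b^{-j}/|A|)^{1/2}$. Also $\|f\|_{L^1}\le|A|^{1/2}$, and projection onto the piecewise polynomials of mesh $b^{-j-1}$ has $L^1\to L^2$ norm at most $Cb^{(j+1)/2}$. Hence $\|f_j\|\lesssim(b^{j+1}|A|)^{1/2}$. Together these bounds give

$$
\|f_j\|\lesssim b^{(1-|j-j_0|)/2},\qquad j\ge-1.
$$

Decompose $g$ as in Lemma 5. Expand every factor of every patch, and keep the generations with $|j-j_0|\le s$, where $j_0$ depends on the factor. This uses at most $CR(s+1)^K$ product elements. Let $\mathbf z$ be the coefficient vector of the remainder. Every omitted product of components has at most $C$ coefficients, so Lemma 4 and a geometric sum give

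$$
\|\mathbf z\|_1\lesssim\kappa_\ell\, b^{(K-s)/2}\sum_r\|g_r\|\le b^{\gamma+(K-s)/2}\sqrt R\,\|g\|.
$$

Following Stechkin's classical argument, keep also the $R$ largest entries of $\mathbf z$ in absolute value. The others are at most $\|\mathbf z\|_1/R$, so their $\ell^2$ norm is at most $\|\mathbf z\|_1/\sqrt R$. By (1), the final error is at most $Cb^{\gamma+(K-s)/2}\|g\|$. Since $b\ge2$, an integer $s\lesssim1+\log(1/\varepsilon)/\log b$ makes this at most $\varepsilon\|g\|$. ∎

### A.2 Lemmas for the lower bounds

Let $H=L^2([0,1]^K)$. For $\mathbf t\in[0,1]^K$, let $\chi_{\mathbf t}$ be the indicator of $\prod_\nu[0,t_\nu)$. Let $\mathcal G_J$ be the set of linear combinations of at most $J$ such indicators.

**Lemma 7 (Reduction to boxes).** *There is a linear isometry $T:H\to L^2([0,1]^p)$ that maps $\mathcal G_J$ into the closure of $\mathcal F(J,K,S)$.*

*Proof.* Choose $a<0$ in the knot domains of the first $K$ predictors. For $y\in[0,1]$ and small $\delta>0$, consider the degree-$k$ B-spline with knots $a,y,y+\delta,\dots,y+k\delta$. It equals $(x-a)^k/\prod_{i=0}^{k-1}(y+i\delta-a)$ on $[a,y)$, is bounded by one, and vanishes beyond $y+k\delta$. As $\delta\to0$, it converges in $L^2[0,1]$ to $(y-a)^{-k}(x-a)^k\mathbf 1\{x<y\}$.

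Let $w$ be the positive multiple of $(x-a)^k$ with $\int_0^1w^2=1$, and put $G(x)=\int_0^xw^2$. The map

$$
Tf(\mathbf x)=f\big(G(x_1),\dots,G(x_K)\big)\prod_{\nu\le K}w(x_\nu)
$$

is an isometry. Moreover, $T\chi_{\mathbf t}=\prod_{\nu\le K} w(x_\nu)\mathbf 1\{x_\nu<G^{-1}(t_\nu)\}$ is a limit of single MLABS terms. ∎

The next construction uses the polynomial form of the nets of Faure (1982). Counting boxes of equal volume and different shapes goes back to Roth (1954). Here we give the points of the net signs and place them on random Cantor sets with widely separated scales.

**Lemma 8 (Splitting).** *For each $J\ge1$ there is an integer $D\gtrsim D_J$ with the following property. Let $\eta>0$, and let $P=P_1\otimes\cdots\otimes P_K$ be a probability measure on $[0,1]^K$. There are a random $g\in\mathcal G_J$, random linear isometries $U_1,\dots,U_D:H\to H$ and random points $\mathbf t_1,\dots,\mathbf t_D$ such that:*

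*(a) each $\mathbf t_r$ has law $P$ and is independent of $U_r$;*

*(b) $\|g-\sum_rf_r\|\le\eta$, where $f_r=U_r\chi_{\mathbf t_r}$;*

*(c) if $r\ne r'$ and $h\in H$ is a measurable function of $(U_{r'},\mathbf t_{r'})$, then $E\|U_r^*h\|^2\le\eta\,E\|h\|^2$.*

*Proof.* Let $q$ be the least power of two with $q\ge\max(K,2)$, and define $m$ by $q^m\le J<q^{m+1}$. If $m=0$, take $D=1$, $U_1=\mathrm{Id}$ and $g=\chi_{\mathbf t_1}$. Assume now that $m\ge1$.

*Signs.* Fix distinct $\alpha_1,\dots,\alpha_K\in\mathbb F_q$. For a polynomial $F\in\mathbb F_q[z]$ of degree less than $m$, let $w_\nu(F)\in\mathbb F_q^m$ be the word of its coefficients in powers of $z-\alpha_\nu$, starting with the constant term. Put $\sigma(F)=1$ if the coefficient of $z^{m-1}$ in $F$ lies in a fixed subset of $\mathbb F_q$ of size $q/2$, and put $\sigma(F)=-1$ otherwise.

For a tuple $\mathbf v=(v_1,\dots,v_K)$ of words of length at most $m$, write $|\mathbf v|=\sum_\nu|v_\nu|$. Let $\mu(\mathbf v)$ be the sum of $\sigma(F)$ over all $F$ such that $v_\nu$ is a prefix of $w_\nu(F)$ for every $\nu$. By the Chinese remainder theorem, these $F$ are the members of degree less than $m$ of one residue class modulo $Z=\prod_\nu(z-\alpha_\nu)^{|v_\nu|}$.

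If $|\mathbf v|=m$, there is exactly one such $F$. If $|\mathbf v|<m$, their set is invariant under adding scalar multiples of $z^{m-1-|\mathbf v|}Z$, so the coefficient of $z^{m-1}$ is equidistributed. Therefore

$$
\mu(\mathbf v)=0\ \text{ if }|\mathbf v|<m,\qquad\mu(\mathbf v)=\pm1\ \text{ if }|\mathbf v|=m. \tag{5}
$$

*Positions.* Call a word *marked* if it is empty or ends in $0$. For each $\nu$ and each word $v$ of length at most $m$, let $\zeta_{\nu,v}$ be uniform on $[0,1]$. Let $\theta_{\nu,v}$ have law $P_\nu$ if $v$ is marked, and let it be zero otherwise. All these variables are independent. For $0<\rho\le1/4$, set

$$
l_\nu(v)=\rho^{|v|+1}\big(\theta_{\nu,v}+\rho^{1/2}\zeta_{\nu,v}\big),\qquad y_\nu(v)=\sum_{u\text{ a proper prefix of }v}l_\nu(u).
$$

Let $I_\nu(v)=[y_\nu(v),y_\nu(v)+l_\nu(v))$. As $v$ runs through the prefixes of a word $w$ of length $m$, these intervals partition an interval $[0,x_\nu(w))$ with $x_\nu(w)\le2/3$. Define

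$$
g=\rho^{-(m+K)/2}\sum_F\sigma(F)\,\chi_{(x_1(w_1(F)),\dots,x_K(w_K(F)))}\in\mathcal G_J.
$$

Expanding each factor over its partition gives

$$
g=\rho^{-(m+K)/2}\sum_{\mathbf v}\mu(\mathbf v)\,\mathbf 1_{I_1(v_1)\times\cdots\times I_K(v_K)}. \tag{6}
$$

*The surviving terms.* In this step, $O(\cdot)$ has deterministic constants depending on $m$ and $K$. By (5), the terms of (6) with $|\mathbf v|<m$ vanish. Those with $|\mathbf v|>m$ have norm $O(\rho^{1/2})$. Those with $|\mathbf v|=m$ and an unmarked word have norm $O(\rho^{1/4})$.

The remaining tuples have $|\mathbf v|=m$ and all words marked. They serve as the indices $r$, and their number is

$$
D\ge q^{m-K}\binom{m+K-1}{K-1}\gtrsim D_J.
$$

For such a tuple, put $\mathbf t_{\mathbf v}=(\theta_{\nu,v_\nu})_{\nu\le K}$ and

$$
U_{\mathbf v}f(\mathbf x)=\mu(\mathbf v)\,\rho^{-(m+K)/2}f\bigg(\Big(\frac{x_\nu-y_\nu(v_\nu)}{\rho^{|v_\nu|+1}}\Big)_{\nu\le K}\bigg),
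$$

with $f$ extended by zero. This is an isometry onto the functions supported in a box $A_{\mathbf v}\subset[0,1]^K$ with sides $\rho^{|v_\nu|+1}$. The corresponding term of (6) differs from $U_{\mathbf v}\chi_{\mathbf t_{\mathbf v}}$ by $O(\rho^{1/4})$ in norm. This proves (b) for small $\rho$. In coordinate $\nu$, the operator $U_{\mathbf v}$ involves only variables indexed by proper prefixes of $v_\nu$. This proves (a).

*Separation.* Let $\mathbf v\ne\mathbf v'$ be surviving tuples. Their total lengths agree, so there is a $\nu$ with $v_\nu\ne v'_\nu$ and $|v_\nu|\ge|v'_\nu|$. Then $v_\nu$ is nonempty and marked, say $v_\nu=u0$. The word $u$ is not a proper prefix of $v'_\nu$, since otherwise $v'_\nu$ would also equal $u0$. Hence $\zeta_{\nu,u}$ does not enter $(U_{\mathbf v'},\mathbf t_{\mathbf v'})$.

Condition on all variables except $\zeta_{\nu,u}$. The box $A_{\mathbf v}$ has width $\rho^{|v_\nu|+1}$ in direction $\nu$, and its position in that direction is uniform over a range of length $\rho^{|v_\nu|+1/2}$. It covers any given point with conditional probability at most $\rho^{1/2}$. Since $\|U_{\mathbf v}^*h\|^2=\int_{A_{\mathbf v}}h^2$, property (c) follows when $\rho^{1/2}\le\eta$. ∎

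### A.3 Proof of Theorem 1

**Lemma 9 (One step in a dictionary).** *Let $\Phi$ be a dictionary in $H$, let $m\ge1$ be an integer, and let $\kappa\ge1$. Let $G$ be the set of $t\in[0,1]$ for which some $\mathbf c$ satisfies*

$$
\|\mathbf c\|_0\le m,\qquad\|\mathbf c\|_2<\kappa,\qquad\|\chi_{(t,1,\dots,1)}-\Phi\mathbf c\|<\varepsilon.
$$

*If $|G|\ge1/2$, then $\varepsilon\ge(50m\kappa)^{-4^m}$.*

*Proof.* For $t\in G$, let $\mathbf c(t)$ be the first admissible vector in an enumeration of the finitely supported rational sequences. This choice is measurable. Put $w_i=|\{t\in G:c_i(t)\ne0\}|$, so that $\sum_iw_i\le m$.

Let $A=50m\kappa$, $\tau_0=1$ and $\tau_{j+1}=(\tau_j/A)^2$. Then $\tau_j/A=A^{1-2^{j+1}}$. Suppose that the conclusion fails. Then $\varepsilon\le\tau_j/A$ for $0\le j<2m$.

Let $G_j$ be the set of $t\in G$ such that $c_i(t)=0$ whenever $\tau_{j+1}<w_i\le\tau_j$. Every $t\in G$ lies in at least $m$ of the sets $G_0,\dots,G_{2m-1}$. We may therefore fix $j<2m$ with $|G_j|\ge1/4$.

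Define $V:L^2(G_j)\to H$ by $Vf=\int_{G_j}f(t)\chi_{(t,1,\dots,1)}\,dt$. Insert the approximation $\Phi\mathbf c(t)$ and write $V=V_1+V_2+V_3$. Here $V_1$ collects the indices with $w_i>\tau_j$, $V_2$ those with $w_i\le\tau_{j+1}$, and $V_3$ the approximation error. The rank $z$ of $V_1$ is at most $m/\tau_j$, and $\|V_3\|\le\varepsilon$. By (1) and Cauchy–Schwarz,

$$
\|V_2f\|^2\le\sum_{i:\,w_i\le\tau_{j+1}}w_i\int_{G_j} f^2c_i^2\le\tau_{j+1}\kappa^2\|f\|^2.
$$

The $(z+1)$st singular value of $V$ is thus at most $\kappa\tau_j/A+\varepsilon\le\tau_j/(25m)$.

On the other hand, $Vf(\mathbf x)=\int_{G_j\cap(x_1,1]}f$. Restricting to $x_1\in G_j$ cannot increase singular values. The measure-preserving change of variable $t\mapsto|G_j\cap[0,t]|$ turns the restricted operator into the Volterra integration operator on an interval of length $|G_j|$. Its singular values are $|G_j|/\{\pi(l-1/2)\}$, $l\ge1$. The $(z+1)$st is therefore at least

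$$
\frac1{4\pi(z+1/2)}\ge\frac{\tau_j}{6\pi m}.
$$

Since $6\pi<25$, this is a contradiction. ∎

**Proof of Theorem 1.** *Upper bound.* Let $\ell$ be the largest index with $\kappa_\ell\le\kappa/2$. Maximality gives $\kappa/2<b_\ell^{2\gamma}$, so $\log2\kappa\lesssim\log b_\ell$.

Let $\|g\|=1$, and put $\varepsilon_j=2^{-j-3}/\kappa_{\ell+j+1}$. Then $\log(1/\varepsilon_j)\lesssim\log b_{\ell+j}$. By Lemma 6, there is a combination $g_j$ of at most $CD_J$ product elements of $\Phi_{\ell+j}$ with $\|g-g_j\|\le\varepsilon_j$. By Lemma 4, $g_j-g_{j-1}$ also uses at most $CD_J$ elements of $\Phi_{\ell+j}$. Hence

$$
g_m=g_0+\sum_{j=1}^m(g_j-g_{j-1})
$$

uses at most $C(m+1)D_J$ elements of $\Psi_\ell$. Its coefficients satisfy

$$
\|\mathbf c\|_2^2\le2\kappa_\ell^2(9/8)^2+\sum_{j\ge1}2^{j+1}\kappa_{\ell+j}^2(2\varepsilon_{j-1})^2\le\frac{81}{128}\kappa^2+\frac12\le\kappa^2.
$$

Finally, $\log(1/\varepsilon_m)\ge2^m\log b_\ell\gtrsim2^m\log2\kappa$. So $\varepsilon_m\le\varepsilon$ for some $m\lesssim\log2L$.

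*Lower bound.* Let $N=N_{\rm dic}(J,\varepsilon,\kappa)$. Apply $T^*$ to the elements of a dictionary attaining $N$. This gives a dictionary $\Phi$ in $H$. By Lemma 7, every $g\in\mathcal G_J$ satisfies (2) with $\varepsilon'=3\varepsilon/2$ and $\kappa'=2\kappa$ in place of $\varepsilon$ and $\kappa$. The slack absorbs the passage to the closure.

*Step 1: dividing the terms among the boxes.* Fix a product law $P$ and an orthogonal projection $Q$ of finite rank on $H$. Take the objects of Lemma 8, and put

$$
\delta=\eta+\sum_{r\ne r'}\Big\{\|U_r^*f_{r'}\|+\|U_r^*U_{r'}Q\|+\sup_i\|QU_r^*\phi_i\|\,\|QU_{r'}^*\phi_i\|\Big\}.
$$

We claim that $E\delta\to0$ as $\eta\to0$. For the first term in braces, use (c) with $h=f_{r'}$. For the second, use (c) on the images under $U_{r'}$ of an orthonormal basis of the range of $Q$. For the third, use (c) with $h=\|QU_{r'}^*\phi_i\|\phi_i$ and sum over $i$:

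$$
E\sum_i\|QU_r^*\phi_i\|^2\|QU_{r'}^*\phi_i\|^2\le\eta\,E\sum_i\|QU_{r'}^*\phi_i\|^2\le\eta\operatorname{rank}Q.
$$

Fix a realization, and choose $\mathbf c$ for $g$ as above. In this step, $o(1)$ tends to zero with $\delta$, uniformly over realizations, for fixed $J$, $N$, $\varepsilon$ and $\kappa$. By (b),

$$
\|g\|^2\le D+o(1),\qquad\|U_r^*g-\chi_{\mathbf t_r}\|\le\delta.
$$

The block matrix $(QU_r^*U_{r'}Q)_{r,r'}$ has norm at most $1+\delta$. Hence

$$
\sum_r\|QU_r^*h\|^2\le(1+\delta)\|h\|^2\qquad\text{for all }h\in H. \tag{7}
$$

Assign each index $i$ to an $r$ that maximizes $\|QU_r^*\phi_i\|$. This splits $\mathbf c$ into vectors $\mathbf c^{(r)}$ with disjoint supports. If $i$ is not assigned to $r$, then $\|QU_r^*\phi_i\|^2\le\delta$. Therefore

$$
\|QU_r^*\Phi(\mathbf c-\mathbf c^{(r)})\|\le\sqrt{\delta N}\,\|\mathbf c\|_2=o(1).
$$

Applying (7) to $h=g-\Phi\mathbf c$, we obtain

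$$
\sum_r\|Q\chi_{\mathbf t_r}-QU_r^*\Phi\mathbf c^{(r)}\|^2\le\varepsilon'^2D+o(1). \tag{8}
$$

Disjointness of the supports also gives

$$
\sum_r\|\mathbf c^{(r)}\|_2^2\le\kappa'^2D+o(1),\qquad\sum_r\|\mathbf c^{(r)}\|_0\le N. \tag{9}
$$

*Step 2: counting the boxes.* Take $P$ to be the point mass at $(1,\dots,1)$, and let $Q$ project onto the constants. Then $\|Q\chi_{\mathbf t_r}\|=1$. At least $D-N$ of the vectors $\mathbf c^{(r)}$ vanish. Realizations with arbitrarily small $\delta$ exist, so (8) gives $D-N\le\varepsilon'^2D$. Since $\varepsilon'\le3/4$,

$$
N\ge7D/16. \tag{10}
$$

*Step 3: the cost of each box.* Now let $P$ be the law of $(t,1,\dots,1)$ with $t$ uniform. The set of all $\chi_{\mathbf t}$ is compact, so we can choose $Q$ with $\|\chi_{\mathbf t}-Q\chi_{\mathbf t}\|\le\varepsilon'$ for every $\mathbf t$. Put $m=\lfloor8N/D\rfloor$, which is positive by (10).

Call $r$ *good* if there is a vector $\mathbf c'$ with

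$$
\|\mathbf c'\|_0\le m,\qquad\|\mathbf c'\|_2<3\kappa',\qquad\|\chi_{\mathbf t_r}-QU_r^*\Phi\mathbf c'\|<4\varepsilon'.
$$

When $\delta$ is small enough, (8) and (9) show that $\mathbf c^{(r)}$ violates each of these conditions for at most $D/8$ indices $r$. At least $5D/8$ indices are then good. So for small $\eta$, some fixed $r$ is good with probability greater than $1/2$.

By (a), there is a value of $U_r$ for which the good values of $t$ have measure at least $1/2$. Apply Lemma 9 to the dictionary $(QU_r^*\phi_i)$. It gives $6\varepsilon\ge(300m\kappa)^{-4^m}$, so $L\lesssim8^m$. Thus $\log2L\lesssim m\le8N/D$. Since $D\gtrsim D_J$, the lower bound follows. ∎

### A.4 Proof of Theorem 2

In this subsection, $(e_i)$ is a family in $H$ with

$$
\kappa^{-2}\|f\|^2\le\sum_i\langle f,e_i\rangle^2\le\|f\|^2\qquad\text{for all }f\in H, \tag{11}
$$

and $\mathcal R_\lambda(f)=\sum_i\min\{\langle f,e_i\rangle^2,\lambda\}$. Note that $\|e_i\|\le1$.

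**Lemma 10 (One box in a frame).** *Let $s\ge1$ be an integer, $b=(2\kappa)^8$ and $0<\lambda\le b^{-2Ks}$. Under (11),*

$$
\int_{[0,1]^K}\mathcal R_\lambda(\chi_{\mathbf t})\,d\mathbf t\gtrsim\lambda s^K.
$$

*Proof.* Denote the integral by $\lambda M$. The sets $E_i=\{\mathbf t\in[0,1]^K:\langle\chi_{\mathbf t},e_i\rangle^2>\lambda\}$ satisfy $\sum_i|E_i|\le M$.

For $\mathbf j\in\{1,\dots,s\}^K$, let $\mathbf h_{\mathbf j}=(b^{-j_1},\dots,b^{-j_K})$. Let $\psi_{\mathbf j,\mathbf t}$ be the $L^2$-normalized indicator of the box with lower corner $\mathbf t$ and sides $\mathbf h_{\mathbf j}$. For $\mathbf t\in[0,1/2]^K$, define

$$
\omega_{\mathbf j,i}(\mathbf t)=\frac{\langle\psi_{\mathbf j,\mathbf t},e_i\rangle^2}{\sum_{i'}\langle\psi_{\mathbf j,\mathbf t},e_{i'}\rangle^2}\le\kappa^2\langle\psi_{\mathbf j,\mathbf t},e_i\rangle^2.
$$

Set $\omega_{\mathbf j,i}=0$ elsewhere. With coordinatewise products $\mathbf a\mathbf h_{\mathbf j}$, inclusion–exclusion gives

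$$
\psi_{\mathbf j,\mathbf t}=b^{(j_1+\cdots+j_K)/2}\sum_{\mathbf a\in\{0,1\}^K}\pm\chi_{\mathbf t+\mathbf a\mathbf h_{\mathbf j}}.
$$

Either some corner $\mathbf t+\mathbf a\mathbf h_{\mathbf j}$ lies in $E_i$, or

$$
\omega_{\mathbf j,i}(\mathbf t)\le2^K\kappa^2b^{Ks}\sum_{\mathbf a}\min\{\langle\chi_{\mathbf t+\mathbf a\mathbf h_{\mathbf j}},e_i\rangle^2,\lambda\}.
$$

Sum over $i$ and $\mathbf j$, and integrate over $[0,1/2]^K$. Writing $F_{\mathbf a,i}(\mathbf t)=\sum_{\mathbf j}\omega_{\mathbf j,i}(\mathbf t-\mathbf a\mathbf h_{\mathbf j})$ and using $s^K\kappa^2b^{Ks}\lambda\le1$, we get

$$
2^{-K}s^K\le\sum_{\mathbf a,i}\int_{E_i}F_{\mathbf a,i}+4^KM\le M^{1/2}\sum_{\mathbf a}\Big(\sum_i\|F_{\mathbf a,i}\|^2\Big)^{1/2}+4^KM. \tag{12}
$$

It remains to show that $\sum_i\|F_{\mathbf a,i}\|^2\lesssim s^K$, since (12) then implies $M\gtrsim s^K$.

Expand the square. After summing over $i$, each diagonal term $\mathbf j=\mathbf j'$ contributes at most one. For $\mathbf j\ne\mathbf j'$, we may assume that $\Delta=|\mathbf j-\mathbf j'|_\infty=j'_\nu-j_\nu$ for some $\nu$. Extend the $e_i$ by zero, so that the upper bound in (11) holds on $L^2(\mathbb R^K)$.

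Fix all coordinates of $\mathbf t$ except $\tau=t_\nu$. Write $\psi_\tau=\psi_{\mathbf j,\mathbf t-\mathbf a\mathbf h_{\mathbf j}}$ and $\psi'_\tau=\psi_{\mathbf j',\mathbf t-\mathbf a\mathbf h_{\mathbf j'}}$. Their supports have widths $h=b^{-j_\nu}$ and $h'=hb^{-\Delta}$ in direction $\nu$. Let $X$ be an interval of length $l=hb^{-\Delta/2}$, and fix $\tau_0\in X$. For $\tau\in X$ we have $\|\psi_\tau-\psi_{\tau_0}\|^2\le2l/h$, and so

$$
\langle\psi_\tau,e_i\rangle^2\le2\langle\psi_{\tau_0},e_i\rangle^2+4l/h.
$$

Cauchy–Schwarz and Fubini's theorem give

$$
\int_X\langle\psi'_\tau,e_i\rangle^2d\tau\le\int_X\int_{\operatorname{supp}\psi'_\tau}e_i^2\,d\mathbf x\,d\tau\le h'.
$$

Using the upper bound in (11) for $\psi_{\tau_0}$ and for $\psi'_\tau$, we obtain

$$
\sum_i\int_X\langle\psi_\tau,e_i\rangle^2\langle\psi'_\tau,e_i\rangle^2d\tau\le2h'+\frac{4l^2}h=6\,l\,b^{-\Delta/2}.
$$

Cover $[0,1]$ by at most $2/l$ such intervals, and integrate the other coordinates over $[0,1]$. The pair $(\mathbf j,\mathbf j')$ contributes at most $12\kappa^4b^{-\Delta/2}\le12\cdot16^{-\Delta}$. For each $\mathbf j$, these bounds sum over $\mathbf j'$ to at most $C$. This proves the required estimate. ∎

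**Proof of Theorem 2.** *Upper bound.* Take the largest $\ell$ with $\kappa_\ell\le\kappa$. Then $\log2\kappa\lesssim\log b_\ell$, and Lemma 6 gives the bound.

*Lower bound.* Let $\Phi$ be a $\kappa$-basis attaining $N=N_{\rm bas}(J,\varepsilon,\kappa)$. Its approximants satisfy $\|\mathbf c\|_2\le\kappa\|\Phi\mathbf c\|\le2\kappa\|g\|$. Thus $N\ge N_{\rm dic}(J,\varepsilon,2\kappa)\ge7D/16$ by (10). Put

$$
\lambda=\varepsilon^2,\qquad s=\Big\lfloor\frac{\log(1/\varepsilon)}{8K\log2\kappa}\Big\rfloor.
$$

If $s=0$, then $L\lesssim1$ and we are done. Otherwise $s\asymp L$, and $\lambda$ satisfies the hypothesis of Lemma 10.

Let $(\tilde\phi_i)$ be the dual basis, and set $e_i=\kappa^{-1}T^*\tilde\phi_i$. This family satisfies (11). By Lemma 7, each $g\in\mathcal G_J$ has an $N$-term approximant with $\|Tg-\Phi\mathbf c\|\le\frac32\varepsilon\|g\|$. Outside the support of $\mathbf c$, we have $\langle g,e_i\rangle=\kappa^{-1}\langle Tg-\Phi\mathbf c,\tilde\phi_i\rangle$. Hence

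$$
\mathcal R_\lambda(g)\le\lambda\big(N+\tfrac94\|g\|^2\big),\qquad g\in\mathcal G_J. \tag{13}
$$

Apply Lemma 8 with $P$ uniform. We show that $\mathcal R_\lambda$ becomes additive over the $f_r$ as $\eta\to0$, in the spirit of Brezis and Lieb (1983). Let $\varphi(x)=\min(x^2,\lambda)$, and for $\mathbf x\in\mathbb R^D$ put

$$
\Gamma(\mathbf x)=\varphi\Big(\sum_rx_r\Big)-\sum_r\varphi(x_r)-\sum_{r\ne r'}x_rx_{r'}.
$$

If $\max_r|x_r|\le\sqrt\lambda/D$, then $\Gamma(\mathbf x)=0$. Otherwise, suppose that $|x_1|$ is the largest. Since $\varphi$ is $2\sqrt\lambda$-Lipschitz and $\varphi(0)=0$,

$$
\Big|\varphi\Big(\sum_rx_r\Big)-\sum_r\varphi(x_r)\Big|\le4\sqrt\lambda\sum_{r\ge2}|x_r|\le4D\sum_{r\ge2}|x_1x_r|.
$$

So $|\Gamma(\mathbf x)|\le5D\sum_{r\ne r'}|x_rx_{r'}|$ in this case.

Take $x_r=u_{r,i}:=\langle f_r,e_i\rangle$. Since $\sum_{r,i}u_{r,i}^2\le D$, the second case occurs for at most $D^3/\lambda$ indices $i$. By Cauchy–Schwarz,

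$$
\Big|\mathcal R_\lambda\Big(\sum_rf_r\Big)-\sum_r\mathcal R_\lambda(f_r)\Big|\le\sum_{r\ne r'}\bigg\{\Big|\sum_iu_{r,i}u_{r',i}\Big|+\frac{5D^{5/2}}{\sqrt\lambda}\Big(\sum_iu_{r,i}^2u_{r',i}^2\Big)^{1/2}\bigg\}. \tag{14}
$$

We have $|\langle f_r,h\rangle|\le\|U_r^*h\|$ for every $h$. Property (c) with $h=\sum_iu_{r',i}e_i$, whose norm is at most one, gives $E(\sum_iu_{r,i}u_{r',i})^2\le\eta$. Property (c) with $h=u_{r',i}e_i$, summed over $i$, gives $E\sum_iu_{r,i}^2u_{r',i}^2\le\eta$. The expectation of (14) therefore tends to zero with $\eta$.

The map $f\mapsto\mathcal R_\lambda(f)^{1/2}$ is 1-Lipschitz, and $E\langle f_r,f_{r'}\rangle^2\le\eta$ for $r\ne r'$. Together with (b), these facts yield, as $\eta\to0$,

$$
E\mathcal R_\lambda(g)=\sum_rE\mathcal R_\lambda(f_r)+o(1),\qquad E\|g\|^2\le D+o(1).
$$

Given $U_r$, the family $(U_r^*e_i)$ satisfies (11), and $\mathbf t_r$ is uniform by (a). Lemma 10 gives $E\mathcal R_\lambda(f_r)\gtrsim\lambda s^K$. Take expectations in (13) and let $\eta\to0$. We obtain

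$$
N+\tfrac94D\gtrsim Ds^K.
$$

Since $D\le16N/7$, it follows that $N\gtrsim Ds^K\gtrsim D_JL^K$. ∎

### A.5 Proof of Corollary 3

Put $x=n/D_J\ge2$. An $N$-term approximation with error at most $\varepsilon$ in an orthonormal basis implies $\mathcal R_{1/n}\le N/n+\varepsilon^2$. Theorem 2 with $\kappa=1$ and $\varepsilon^2=1/(2x)$ gives the upper bound.

For the lower bound, fix an orthonormal basis $\Phi$, and let $R$ be the supremum in the statement. If $R\ge x^{-1/2}/4$, then $R\gtrsim x^{-1}(\log x)^K$. Otherwise, take any $g$ of unit norm in the class and keep the coefficients whose squares exceed $1/n$. There are at most $nR$ of them, and the error is at most $\sqrt R\le x^{-1/4}/2$. The class is closed under scalar multiplication, so

$$
nR\ge N_{\rm bas}(J,x^{-1/4}/2,1)\gtrsim D_J(\log x)^K.
$$

For the last assertion we use the van Trees inequality (Gill and Levit, 1995). Suppose that $Y\sim N(\vartheta,1/n)$, and that $\vartheta$ has an absolutely continuous density on a compact interval, vanishing at the endpoints, with Fisher information $I$. The inequality states that every estimator of $\vartheta$ has Bayes squared-error risk at least $1/(n+I)$.

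Fix $g$ in the class with $\|g\|\le1$, and write $\theta_i=\langle g,\phi_i\rangle$. Let the signal be $\beta g$, where $\beta$ has density $\cos^2(\pi\beta/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. For $\theta_i\ne0$, any estimator of $\beta\theta_i$ based on $Y_i$ alone has Bayes risk at least

$$
\frac1{n+\pi^2/\theta_i^2}\ge\frac{\min(\theta_i^2,1/n)}{1+\pi^2}.
$$

Summing over $i$ shows that the maximal risk of a coordinatewise estimator is at least $\mathcal R_{1/n}(g;\Phi)/(1+\pi^2)$. Taking the supremum over $g$ completes the proof. ∎
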